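# Sorted Walk States with Restricted Candidates: Not Bounded by Any WL Level, yet Within O(1) Bits of Neighborhood Counts at Fixed Depth and Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

L2GNN (Bai et al., 2026) passes 3-FWL-style messages between sorted node triplets and separates some graphs that 3-WL cannot. Its replacement candidates are the neighbors of a chosen subset of the three positions. With all three positions, the model is bounded by 4-WL. We prove that none of the six smaller choices is bounded by any level of the Weisfeiler–Lehman (WL) hierarchy. For every $k$, we construct two connected, unlabeled, bounded-degree graphs on $O(k)$ nodes that $k$-WL cannot distinguish, but that five layers with injective aggregation separate under **every** numbering of their nodes.

We then determine the limit of this effect. At fixed degree, walk length, closure depth and number of layers, no walk-state model can extract more than $O(1)$ numbering-independent bits beyond the counts of unordered neighborhoods. For L2GNN with restricted candidates and a sufficiently large fixed degree bound, this number of bits has upper and lower bounds that are both doubly exponential in the depth. Finally, consider bounded-degree graphs with equal counts of radius-$2r$ neighborhoods, where every neighborhood that occurs does so often enough. Their ordered radius-$r$ neighborhoods separate them under every numbering exactly when an element of an explicit finite abelian group is nonzero.

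## 1 Introduction

Higher-order graph neural networks (GNNs) usually pay for each step up the Weisfeiler–Lehman (WL) hierarchy with a larger state space. Bai et al. [2] reduce this cost by keeping only states that arise from short walks and by drawing replacement nodes from a local candidate set. Their model, L2GNN, takes linear time per layer on bounded-degree graphs. It detects copies of $K_4$, and so it is not bounded by 3-WL.

Two of its cost-saving devices interact. Each triplet is *sorted* by node index, and its candidates may be restricted to the neighbors of *selected positions* [2, Remark 4.1, Eq. (9), Algorithm 1]. The default uses all three positions, in which case sorting has no effect on the output. The ablation in [2, Table 6] also uses position 2 alone, and positions 1 and 2 together. After sorting, however, position 2 holds the node with the median index. On the path $a-b-c$, the neighbors of that node are $\{a,c\}$ if $b$ is the median and $\{b\}$ otherwise. A restricted candidate set therefore reveals a little about the node numbering, even though every aggregator is symmetric.

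Dependence on the numbering does not by itself count as expressiveness, since it can also separate a graph from a renumbered copy. We credit a model with separating two graphs only if it does so however each of them is numbered. This raises two questions: *(i) how far up the WL hierarchy can sorted triplets reach under this requirement? (ii) how much can any local model gain from a numbering that it does not control?*

We answer them with **three contributions**.

- **A dichotomy for candidate sets.** The full candidate set is bounded by 4-WL. Under each restricted one, five injective layers separate bounded-degree $n$-node graphs for which WL needs dimension $\Omega(n)$ (Proposition 5.2). The final output is independent of the numbering on our whole graph family, although the hidden states are not.
- **A limit for all local models.** Every bounded-degree graph has a numbering whose counts of ordered radius-$r$ neighborhoods are within $O(1)$ of their averages. Hence the numbering yields only $O(1)$ extra bits at fixed degree and radius (Proposition 5.5). The same holds for unique node identifiers when the node outputs lie in a finite set (Corollary 5.6). For a large enough degree bound, the doubly exponential dependence on depth is necessary (Proposition 5.7).
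- **A description of the extra bits.** Two graphs with the same radius-$2r$ counts differ by an element of a finite abelian group. When every occurring neighborhood is frequent, this element decides whether some radius-$r$ model can separate them under every numbering (Proposition 5.9).

## 2 Preliminary concepts

### 2.1 The basic notation

Graphs are finite, simple and undirected, with constant node features. We write $\mathcal N(v)$ for the neighborhood of $v$ and $\{\!\{\cdot\}\!\}$ for a multiset. The *$r$-ball* $N_r(v)$ is the set of nodes at distance at most $r$ from $v$. A *numbering* is a linear order $<$ on the nodes. A model *always separates* $G$ and $H$ if its outputs on $(G,<)$ and $(H,<')$ differ for all numberings $<$ and $<'$.

**Neighborhood counts.** The *$r$-type* of $v$ is the isomorphism class of $G[N_r(v)]$ rooted at $v$. Its *ordered $r$-type* also records the restriction of $<$ to the ball. The *census* $\mathrm{cen}_r(G)$ and the *ordered census* $\mathrm{ocen}_r(G,<)$ are the vectors that count the nodes of each type.

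Fix a degree bound $\Delta\ge2$ and a radius $r\ge1$. A ball has at most $b_r=1+\Delta+\dots+\Delta^r$ nodes, and $b_r\le\Delta^{r+1}$ and $b_{2r}\le b_r^2$. The number $D_r$ of ordered $r$-types satisfies
$$D_r\le b_r^2\,2^{\binom{b_r}{2}}\le 2^{b_r^2}.$$
Let $\mu_r(G)\in\mathbb Q^{D_r}$ be the average of $\mathrm{ocen}_r(G,<)$ over all numberings. A uniform numbering is uniform on each ball, so $\mu_r(G)$ depends only on $\mathrm{cen}_r(G)$.

### 2.2 The Weisfeiler–Lehman test

We use the convention of [2], in which $k$-FWL and $(k+1)$-WL have equal power for $k\ge2$. We rely on three known facts.

**(F1)** [4, 9] The following are equivalent:

- $k$-FWL does not distinguish $G$ and $H$;
- $G$ and $H$ satisfy the same sentences of the $(k+1)$-variable counting logic $\mathsf C^{k+1}$;
- Duplicator wins the bijective $(k+1)$-pebble game on $G$ and $H$.

In each round of the game, Spoiler lifts a pebble pair, Duplicator chooses a bijection $V(G)\to V(H)$, and Spoiler places the pair on a node and its image. Duplicator wins if the pebbles always define a partial isomorphism.

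**(F2)** [16] Let $B$ have treewidth at least $k+1$. Then one can assign to each set $Z$ of at most $k+1$ nodes a component $\beta(Z)$ of $B-Z$, so that $Z\subseteq Z'$ implies $\beta(Z')\subseteq\beta(Z)$.

**(F3)** For every $k$ there is a connected cubic graph with $O(k)$ nodes and treewidth at least $k+1$. Indeed, repeated 2-lifts of $K_{3,3}$ give cubic expanders on $6\cdot2^j$ nodes [11], and expanders have linear treewidth [6].

### 2.3 The sorted L2GNN

We restate the model of [2] with its candidate set as a parameter. A *state* is a multiset of three nodes, written $\mathbf v=(v_1,v_2,v_3)$ with $v_1\le v_2\le v_3$. The state $\mathbf v_{(i\to s)}$ is obtained by replacing $v_i$ with $s$ and sorting again. A *scope* is a nonempty set $\mathcal I\subseteq\{1,2,3\}$, and it is *proper* if $\mathcal I\ne\{1,2,3\}$. We call the nodes $v_i$ with $i\in\mathcal I$ the *anchors* of $\mathbf v$. The candidates are
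$$\mathcal S(\mathbf v)=\bigcup_{i\in\mathcal I}\mathcal N(v_i).$$

A *seed* consists of three distinct nodes that induce a connected graph. The domain contains every seed $\mathbf v$, together with all $\mathbf v_{(i\to s)}$ for $s\in\mathcal S(\mathbf v)$ and $i\in\{1,2,3\}$. Let $\mathcal S^\star(\mathbf v)$ be the set of candidates whose three replacements all lie in the domain. For a seed, $\mathcal S^\star(\mathbf v)=\mathcal S(\mathbf v)$.

The initial color $c^{(0)}_{\mathbf v}$ counts the pairs of positions that hold an edge. In particular, it identifies triangles. Each candidate contributes an unordered *bundle* of three colors:
$$c^{(p+1)}_{\mathbf v}=\mathrm{HASH}\Big(c^{(p)}_{\mathbf v},\ \big\{\!\!\big\{\ \{\!\{c^{(p)}_{\mathbf v_{(1\to s)}},c^{(p)}_{\mathbf v_{(2\to s)}},c^{(p)}_{\mathbf v_{(3\to s)}}\}\!\}\ \big|\ s\in\mathcal S^\star(\mathbf v)\big\}\!\!\big\}\Big).\tag{1}$$
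Here HASH is injective. The output of $P$ layers is the histogram of $c^{(P)}$ over the domain. This is the usual idealization by injective aggregation, as in [2, Propositions 5.2 and 5.5].

## 3 Related work

**Higher-order GNNs.** Node sets [20] and equivariant candidate sets [5] are earlier ways to shrink WL-style models. CRaWl [19] separates $k$-WL-equivalent graphs for every $k$, using a window that grows with $k$. Our separation uses one depth and one degree bound for all $k$.

**GNNs that break symmetry.** Relational pooling [12], port numberings [15] and random features [1] all add power by making nodes distinguishable. The closest framework is that of Soeteman et al. [17], who require the output to be independent of the node identifiers. They show that every node query is then expressible, given real-valued identifiers, arbitrary combination functions, and local and global sums. Corollary 5.6 shows how little of this survives on bounded-degree graphs with finitely many node outputs and a single final pooling. Its reduction from identifiers to orders is the Ramsey argument of Naor and Stockmeyer [13].

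**Order-invariant logic.** Order-invariant first-order logic is Gaifman local [7]. Niemistö [14] showed that order-invariance combined with modular counting can define properties that neighborhood counts do not determine (see Harwath and Schweikardt [8, Example 2.6]). His formula selects the least node of each column of a twisted torus and adds up local offsets, so that the selections cancel.

We borrow this cancellation and combine it with the construction of Cai, Fürer and Immerman (CFI) [4] over $\mathbb Z_7$. The new difficulty is that update (1) has no access to an order predicate. For $\mathcal I=\{2\}$ it cannot even tell a numbering from its reverse, so it cannot select a least node. Propositions 5.5 and 5.9 give a converse to examples of this kind for local models, and we know of no earlier such converse.

Our rounding step is the standard argument behind the Shapley–Folkman lemma [18] and the Beck–Fiala theorem [3]. Local formulas for characteristic classes on ordered triangulations [10] are a topological analogue of Definition 5.8.

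## 4 Method

### 4.1 Overview

Let $B$ be a connected cubic graph with an arbitrary orientation. Write $E(u)$ for the three edges at $u$. Put $\varepsilon(u,e)=1$ if $e$ leaves $u$ and $\varepsilon(u,e)=-1$ if $e$ enters $u$. For a *charge* $f:V(B)\to\mathbb Z_7$, we build a graph $X(B,f)$ on which the model computes $\sum_u f(u)$.

The construction has three ingredients.

1. A Fano plane on each edge of $B$ turns the positions of the anchors into a choice of an element of $\mathbb Z_7$.
2. Chains of 4-cliques carry these choices to the nodes of $B$. Such chains work for all anchors, because a common neighbor of a triangle is always a candidate.
3. Each choice enters the readout twice with opposite signs, and so it cancels.

### 4.2 The core graph

Indices $i$ range over $\mathbb Z_7$. The core does not depend on $f$ and consists of the following parts.

- For each edge $e$, a clique on seven nodes $a_{e,i}$. Its *lines* $L_{e,i}=\{a_{e,i},a_{e,i+1},a_{e,i+3}\}$ form a Fano plane: each pair of nodes lies on exactly one line, and each node lies on three.
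- For each $e$ and $i$, an *ear* adjacent only to $a_{e,i}$ and $a_{e,i+2}$.
- For each node $u$ of $B$, a triangle $T_u=\{h_u,h'_u,h''_u\}$. The nodes $h_u$ and $h'_u$ are also adjacent to all $a_{e,i}$ with $e\in E(u)$.
- For each $u$ and each $x\in\mathbb Z_7^{E(u)}$, a node $m_{u,x}$ adjacent to all of $T_u$ and to all of $L_{e,x_e}$ for every $e\in E(u)$.

The maximum degree of the core is $366$.

### 4.3 The triangle types

Define the label
$$\lambda(u,x)=f(u)-\sum_{e\in E(u)}\varepsilon(u,e)\,x_e\in\mathbb Z_7,$$
represented by an integer in $\{0,\dots,6\}$. We give types to the following triangles of the core, which are pairwise distinct.

| Triangle | Nodes | Type |
|---|---|---|
| $L_{e,i}$ | $a_{e,i},\ a_{e,i+1},\ a_{e,i+3}$ | $1$ |
| $W^1_{u,x,e}$ | $m_{u,x},\ a_{e,x_e},\ a_{e,x_e+1}$ | $2$ |
| $W^2_{u,x,e}$ | $h_u,\ m_{u,x},\ a_{e,x_e}$ | $3$ |
| $T_u$ | $h_u,\ h'_u,\ h''_u$ | $4$ |
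| $C_{u,x}$ | $h_u,\ h'_u,\ m_{u,x}$ | $5+\lambda(u,x)$ |

Let $M=400$. For each triangle of type $\tau$ in the table, add $\tau M$ new *apex* nodes adjacent to exactly its three nodes. The result is $X(B,f)$. All its other triangles have type $0$.

The graph $X(B,f)$ is connected and has $O(|V(B)|)$ nodes. Its maximum degree is at most
$$366+M(4+11\cdot343+3\cdot1029)<\Delta_0:=3\cdot10^6.$$
We have not optimized this constant. Almost all of it comes from encoding the types without node features.

### 4.4 The five-layer computation and graph-level readout

Fix a proper scope and a numbering. The *reading* $\rho_{e,i}$ is the number of candidates of $L_{e,i}$ whose bundle contains no triangle. The first layer computes all types and readings. Four more layers carry the readings along
$$L_{e,x_e}\longrightarrow W^1_{u,x,e}\longrightarrow W^2_{u,x,e}\longrightarrow C_{u,x}\longrightarrow T_u .$$
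Let $Q_u$ be the set of vectors $x$ that minimize $\sum_{e\in E(u)}\rho_{e,x_e}$. The state $T_u$ outputs the average label over $Q_u$, taken in $\mathbb Z_7$:
$$\mathrm{out}(T_u)=|Q_u|^{-1}\sum_{x\in Q_u}\lambda(u,x).\tag{2}$$
We will show that $7\nmid|Q_u|$. Every other state outputs $0$, and the readout is the sum of the outputs modulo $7$.

## 5 Theoretical properties

All proofs are in Appendix A.

### 5.1 The expressive power of proper scopes

**Proposition 5.1 (Five layers compute the total charge).** *There is a single function $\mathrm{out}$ from fifth-layer colors to $\mathbb Z_7$ with the following property. For every connected cubic $B$, every charge $f$, every proper scope and every numbering of $X(B,f)$,*
$$\sum_{\mathbf v}\mathrm{out}\big(c^{(5)}_{\mathbf v}\big)=\sum_{u\in V(B)}f(u).$$

**Proposition 5.2 (Scope dichotomy).**

1. *With the full scope and any number of layers, L2GNN gives equal outputs to any two graphs that 4-WL does not distinguish.*
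2. *For every $k\ge2$ there are two connected graphs with $O(k)$ nodes and maximum degree at most $\Delta_0$ that $k$-FWL does not distinguish, but that five layers always separate under each proper scope.*

On these graphs, the number of states and bundles is linear in the number of nodes. The colors come from a finite set that does not depend on $k$.

### 5.2 The limit of local models

**Definition 5.3 (Local model).** A model is *$r$-local* if its output on $(G,<)$ is a function of $\mathrm{ocen}_r(G,<)$. This function may be arbitrary.

The general framework of [2] takes non-backtracking $\ell$-hop walks as seeds and applies $c$ rounds of closure. Section 2.3 is the case $\ell=2$, $c=1$.

**Proposition 5.4 (Walk-state models are local).** *Let $\ell\ge1$ and $r=P+2(\ell+c)$. For any scope, and for ordered or unordered bundles, the color histogram after $P$ layers is an integer linear function of $\mathrm{ocen}_r(G,<)$. In particular, L2GNN is $(P+6)$-local.*

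At fixed degree and radius, an ordered census can be written with $O(\log n)$ bits. The next result shows that, beyond the unordered census, only a constant number of these bits can be independent of the numbering.

**Proposition 5.5 (Balanced numberings and finite gain).** *Every graph $G$ of maximum degree at most $\Delta$ has a numbering with*
$$\|\mathrm{ocen}_r(G,<)-\mu_r(G)\|_\infty\le b_r^3D_r.\tag{3}$$
*Let $\mathcal F$ be a family of such graphs with a common $r$-census, in which every two members are always separated by some $r$-local model. Then*
$$\log_2|\mathcal F|\le4^{\,b_r^2}.\tag{4}$$

**Corollary 5.6 (Unique identifiers).** *Suppose that the nodes carry distinct identifiers from an infinite subset of $\mathbb R$. Consider a model in which each node outputs an element of a fixed finite set, as an arbitrary function of its rooted $r$-ball and the identifiers in it. The prediction is an arbitrary function of the multiset of node outputs. If this model separates every two members of $\mathcal F$ for all choices of identifiers, and these graphs have maximum degree at most $\Delta$ and a common $r$-census, then (4) holds.*

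To measure the gain of L2GNN itself, consider families $\mathcal F$ of graphs of maximum degree at most $\Delta$ with a common $(P+6)$-census. Let $\mathrm{Gain}_{\mathcal I}(P,\Delta)$ be the largest value of $\log_2|\mathcal F|$ such that $P$ layers with scope $\mathcal I$ always separate every two members.

**Proposition 5.7 (The gain is doubly exponential in the depth).** *The full scope has gain $0$. For every proper scope, every $P\ge5$ and every $\Delta\ge\Delta_0$,*
$$2^{2^{P-1}}\ \le\ \mathrm{Gain}_{\mathcal I}(P,\Delta)\ \le\ 4^{\Delta^{2P+14}}.$$
*Hence $\log\log\mathrm{Gain}_{\mathcal I}(P,\Delta)=\Theta(P)$ for each such fixed $\Delta$.*

### 5.3 The characterization of the extra bits

The modular readout in Section 4.4 reflects a general phenomenon. Throughout this subsection, graphs have maximum degree at most $\Delta$.

**Definition 5.8 (Characteristic class).** Let $\Lambda_r(G)\subseteq\mathbb Z^{D_r}$ be the subgroup generated by all differences $\mathrm{ocen}_r(G,<)-\mathrm{ocen}_r(G,<')$. Put
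$$\chi_r(G)=\mathrm{ocen}_r(G,<)+\Lambda_r(G)\ \in\ \mathbb Z^{D_r}/\Lambda_r(G).$$

**Proposition 5.9 (The gain is torsion).** *There is $n_0=n_0(\Delta,r)$ for which the following hold.*

1. *$\Lambda_r(G)$ depends only on the set of $2r$-types that occur in $G$. Thus $(\mathrm{cen}_{2r},\chi_r)$ is a $2r$-local model whose output is independent of the numbering on every graph.*
2. *If $\mathrm{cen}_{2r}(G)=\mathrm{cen}_{2r}(H)$, then $\chi_r(G)-\chi_r(H)$ lies in the torsion subgroup of $\mathbb Z^{D_r}/\Lambda_r(G)$, which is finite.*
3. *Suppose in addition that every $2r$-type occurring in $G$ occurs at least $n_0$ times. Then some $r$-local model always separates $G$ and $H$ if and only if $\chi_r(G)\ne\chi_r(H)$.*
4. *For $\Delta=\Delta_0$, the invariant $(\mathrm{cen}_{22},\chi_{11})$ separates every pair constructed for Proposition 5.2.*

## 6 Implications for the reported experiments

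We ran no experiments. Our results bear on two observations in [2].

**The scope ablation.** In [2, Table 6], the scopes $\{1,2\}$ and $\{2\}$ distinguish $39$ and $5$ of $260$ pairs, while the full scope distinguishes all $260$. As described in that paper, these two variants are not permutation-invariant. The ablation therefore changes invariance as well as the number of candidates. Since the benchmark uses random renumberings, this may contribute to the low scores. We have not tested this explanation.

**The CFI limitation.** Bai et al. attribute the failure on CFI graphs to a limited receptive field. Proposition 5.4 supports this for the default model. It also shows that, under any scope, the average of a sum-pooled embedding over all numberings depends only on the census. Proposition 5.2 shows that a constant receptive field nevertheless suffices for some CFI-type pairs of every WL dimension. For large $k$, the pooled integer outputs on our two graphs have the same mean, but always lie in different residue classes.

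## 7 Conclusion

With the full candidate set, L2GNN is bounded by 4-WL. With any proper scope, the same sorted states separate pairs that defeat any prescribed WL level, using five layers and under every numbering. At fixed degree and depth, however, neither these models nor their versions with a larger fixed walk length or closure depth gain more than a constant number of bits over neighborhood counts.

## A Additional material

### A.1 Proof of Proposition 5.1

Every triangle is a seed, so none of its candidates is filtered out. The color $c^{(p)}$ of a state determines all its earlier colors. Call two triangles *linked* if their union is a 4-clique.

**Step 1: linked triangles communicate.** Let $t$ be a triangle. Every common neighbor of its three nodes is a candidate, whichever nodes are anchors. These are exactly the candidates whose bundle consists of three triangles. Each triangle linked to $t$ appears exactly once in these bundles. Hence $c^{(p+1)}_t$ determines the multiset of colors $c^{(p)}_{t'}$ over all triangles $t'$ linked to $t$. In addition, $c^{(1)}_t$ determines the number $\nu(t)$ of common neighbors of $t$.

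**Step 2: the first layer determines the types.** A core triangle has fewer than $M$ common neighbors in the core, and its other common neighbors are its own apexes. A triangle containing an apex has exactly one common neighbor. So every triangle $t$ has type $\lfloor\nu(t)/M\rfloor$.

**Step 3: the reading determines the anchors.** Let $L=L_{e,i}$. Call a node outside $L$ *private* to $y\in L$ if $y$ is its only neighbor in $L$.

The bundle of a candidate $s\in L$ contains $L$ itself. The bundle of a candidate $s\notin L$ contains a triangle exactly when $s$ has at least two neighbors in $L$. A node private to $y$ is a candidate exactly when $y$ is an anchor. Therefore
$$\rho_{e,i}=\sum_{y\text{ anchor of }L}\pi(y),$$
where $\pi(y)$ is the number of nodes private to $y$.

We now compute $\pi$. For each $j$, there are $2\cdot49=98$ pairs $(u,x)$ with $e\in E(u)$ and $x_e=j$. The neighbors of $L$ fall into the following groups.

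- The other four nodes $a_{e,j}$, and the nodes $h_u,h'_u$ at both ends of $e$, are adjacent to all of $L$. None is private.
- Each $y\in L$ lies on two other lines, and these meet $L$ only in $y$. Their $m$-nodes and apexes give $2(98+M)$ nodes private to $y$.
- The apexes of the $W^2$-triangles give $98\cdot3M$ nodes private to each $y$.
- Each pair $\{a_{e,j},a_{e,j+1}\}$ is adjacent to $w=98\cdot2M$ apexes of $W^1$-triangles. The only such pair inside $L$ is $\{a_{e,i},a_{e,i+1}\}$. These apexes contribute $w,w,2w$ to $a_{e,i},a_{e,i+1},a_{e,i+3}$, respectively.
- The only pair inside $L$ that carries an ear is $\{a_{e,i+1},a_{e,i+3}\}$. The ears contribute $2,1,1$.

Thus, for an absolute constant $\kappa$,
$$\big(\pi(a_{e,i}),\ \pi(a_{e,i+1}),\ \pi(a_{e,i+3})\big)=(\kappa+w+2,\ \kappa+w+1,\ \kappa+2w+1).$$
These three numbers are distinct, and so are their three pairwise sums. Every line has $|\mathcal I|\in\{1,2\}$ anchors. So $\rho_{e,i}$ determines the set of offsets $d\in\{0,1,3\}$ for which $a_{e,i+d}$ is an anchor of $L_{e,i}$.

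**Step 4: the readings on an edge are not all equal.** Suppose that $\rho_{e,i}$ does not depend on $i$. By Step 3, all seven lines have the same set of anchor offsets. This set contains some offset $d$ and omits some offset $d'$. Each node $a_{e,j}$ is then an anchor of $L_{e,j-d}$ and a non-anchor of $L_{e,j-d'}$.

However, the least of the seven nodes occupies position 1 in every line that contains it. It is therefore an anchor of all these lines or of none, a contradiction.

Let $J_e$ be the set of indices $i$ that minimize $\rho_{e,i}$. We have shown that $1\le|J_e|\le6$. Hence the centroid
$$\gamma_e=|J_e|^{-1}\sum_{i\in J_e}i\in\mathbb Z_7$$
is well defined.

**Step 5: the readings reach $T_u$.** Linked triangles share two nodes. This gives the following four facts, in each of which the stated link is present by construction.

- The only type-1 triangle linked to $W^1_{u,x,e}$ is $L_{e,x_e}$. Such a line must contain $a_{e,x_e}$ and $a_{e,x_e+1}$.
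- The only type-2 triangle linked to $W^2_{u,x,e}$ is $W^1_{u,x,e}$. Such a triangle omits $h_u$, so it must contain $m_{u,x}$ and $a_{e,x_e}$.
- The type-3 triangles linked to $C_{u,x}$ are the three triangles $W^2_{u,x,e}$ with $e\in E(u)$. Such a triangle omits $h'_u$, so it must contain $h_u$ and $m_{u,x}$.
- The triangles of types $5,\dots,11$ linked to $T_u$ are the triangles $C_{u,x}$ with $x\in\mathbb Z_7^{E(u)}$.

Apply Steps 1 and 2 repeatedly. The reading $\rho_{e,x_e}$ is determined by the color of $L_{e,x_e}$ at layer 1, of $W^1_{u,x,e}$ at layer 2, and of $W^2_{u,x,e}$ at layer 3. The color of $C_{u,x}$ at layer 4 determines the pair $\big(\lambda(u,x),\sum_e\rho_{e,x_e}\big)$. The color of $T_u$ at layer 5 determines the multiset of these pairs.

**Step 6: the choices cancel.** We have $Q_u=\prod_{e\in E(u)}J_e$, so $7\nmid|Q_u|$. By Step 5, expression (2) is obtained from the fifth-layer color of $T_u$ by a rule that does not depend on $B$, $f$, the scope or the numbering. Define $\mathrm{out}$ by this rule on the colors of type-4 triangles whenever the rule applies, and as $0$ otherwise.

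Averaging $\lambda$ over the product set $Q_u$ gives
$$\mathrm{out}(T_u)=f(u)-\sum_{e\in E(u)}\varepsilon(u,e)\,\gamma_e .$$
In the sum over $u$, each $\gamma_e$ appears once with each sign. What remains is $\sum_uf(u)$. □

### A.2 Proof of Proposition 5.2

**Item 1.** With the full scope, no definition depends on the order of the three positions. We may therefore regard the domain and the colors as symmetric properties of tuples.

A tuple $\mathbf v$ is in the domain exactly when it is a seed, or there are $i$ and $y$ such that $\mathbf v_{(i\to y)}$ is a seed containing a neighbor of $v_i$. This is expressible with four variables. By induction on (1), among graphs of a given size, each color is defined by a $\mathsf C^4$ formula in $v_1,v_2,v_3$. The fourth variable counts the candidates with each bundle.

A state corresponds to $1$, $3$ or $6$ tuples, according to its equality pattern. Hence $\mathsf C^4$-equivalent graphs have equal histograms, and (F1) gives the claim.

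**Item 2.** Choose $B$ by (F3) and fix a node $z_0$ of $B$. Write $\delta_z$ for the charge that is $1$ at $z$ and $0$ elsewhere. By Proposition 5.1, five layers always separate $X(B,0)$ and $X(B,\delta_{z_0})$ under each proper scope. We show that Duplicator wins the bijective $(k+1)$-pebble game on these graphs, following the usual CFI strategy.

*Homes.* Assign to each node a *home* in $V(B)$. The nodes $a_{e,i}$, their ears and the apexes of the lines $L_{e,i}$ have the tail of $e$ as their home. Every other node has a subscript $u$ or is an apex of a triangle with a subscript $u$, and its home is $u$.

*Shifts.* Form a larger graph $\mathcal X$ in which each $C_{u,x}$ receives seven separate sets of apexes, one for each possible value $\varphi$ of $f(u)$. Let $V_{u,\varphi}$ be the set of nodes with home $u$ that are present when $f(u)=\varphi$. Then $X(B,f)$ is the subgraph of $\mathcal X$ induced by $\bigcup_uV_{u,f(u)}$.

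For $g\in\mathbb Z_7^{E(B)}$, put $\partial g(u)=\sum_{e\in E(u)}\varepsilon(u,e)g_e$. Let $\sigma_g$ fix the nodes of every $T_u$ and map
$$a_{e,i}\mapsto a_{e,i+g_e},\qquad m_{u,x}\mapsto m_{u,\,x+g|_{E(u)}}.$$
Ears follow their pairs, and the $j$-th apex of a triangle goes to the $j$-th apex of its image. For $C_{u,x}$, the apex set indexed by $\varphi$ goes to the set indexed by $\varphi+\partial g(u)$. These two sets correspond to the same label $\lambda$, so they have the same size.

Thus $\sigma_g$ is an automorphism of $\mathcal X$ that maps $V_{u,\varphi}$ onto $V_{u,\varphi+\partial g(u)}$. Its action on the nodes with home $u$ depends only on $g|_{E(u)}$.

*Strategy.* Take $\beta$ from (F2), and let $Z$ be the set of homes of the pebbled nodes. Duplicator maintains a vector $g$ with two properties:

- $\sigma_g$ maps each pebbled node of $X(B,0)$ to its partner;
- $\partial g=\delta_{z_0}-\delta_z$ for some $z\in\beta(Z)$.

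Initially, $g=0$ and $z=z_0$. Lifting a pebble can only enlarge $\beta(Z)$, so both properties persist, and afterwards $|Z|\le k$.

For each $u\in V(B)$, choose $z_u\in\beta(Z\cup\{u\})\subseteq\beta(Z)$ and a path from $z$ to $z_u$ inside $\beta(Z)$. Changing $g$ by $\pm1$ on the edges of this path gives a vector $g_u$ with $\partial g_u=\delta_{z_0}-\delta_{z_u}$. No edge incident to $Z$ is changed, so $\sigma_{g_u}$ agrees with $\sigma_g$ on the pebbled nodes. Since $z_u\ne u$, the map $\sigma_{g_u}$ sends $V_{u,0}$ onto $V_{u,\delta_{z_0}(u)}$.

Duplicator plays the bijection that equals $\sigma_{g_u}$ on $V_{u,0}$ for each $u$. If Spoiler pebbles a node with home $u$, both properties hold with $g_u$ in place of $g$. The pebbled map is always a restriction of an automorphism of $\mathcal X$, so it is a partial isomorphism. By (F1), $k$-FWL does not distinguish the two graphs. □

### A.3 Proof of Proposition 5.4

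Put $R=\ell+c$. A state is derived from a seed by at most $c$ replacements. The seed and the inserted candidates form a connected set of at most $R+1$ nodes that contains the state. Thus, for any node $y$ of the state, the whole derivation lies in $N_R(y)$. A derivation uses only adjacency and order. Hence the ordered graph on $N_R(y)$ determines which states containing $y$ are in the domain.

We claim that $c^{(p)}_{\mathbf v}$ is determined by the ordered graph on the nodes within distance $p+R$ of $\mathbf v$, with $\mathbf v$ marked. This is clear for $p=0$. For the inductive step, all candidates are within distance $1$ of $\mathbf v$. Each replacement keeps a node of $\mathbf v$, so its membership in the domain is determined within distance $R$. By induction, its color $c^{(p)}$ is determined within distance $p+1+R$ of $\mathbf v$. This proves the claim.

Assign each state to its least node $y$. The state lies in $N_R(y)$, so the ordered $(P+2R)$-type of $y$ determines the histogram of the states assigned to $y$. Summing over $y$ gives an integer linear function of the ordered census. □

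### A.4 Proof of Proposition 5.5

Write $b=b_r$ and $D=D_r$. Give the nodes independent uniform values $\xi_v\in[0,1]$ and order them by value. Let $Y_v\in\{0,1\}^D$ be the indicator vector of the ordered $r$-type of $v$. Then $\mathbb E\sum_vY_v=\mu_r(G)$.

By greedy coloring, partition the nodes into at most $b_{2r}\le b^2$ classes, so that distinct nodes of a class are at distance greater than $2r$. An $r$-ball contains at most one node of each class. We fix the values one class at a time, and show that each class can be fixed while changing the conditional expectation of $\sum_vY_v$ by at most $bD$ in each coordinate.

**The change is a sum of one-node terms.** Let $U$ be the next class, and let $\mathbb E'$ denote expectation with the earlier classes fixed. For $u\in U$, and for $t\in[0,1]$ different from all values already fixed, define
$$\phi_u(t)=\sum_{v\in N_r(u)}\big(\mathbb E'[Y_v\mid\xi_u=t]-\mathbb E'[Y_v]\big).$$
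Each $Y_v$ depends on at most one node of $U$. Hence setting $\xi_u=t_u$ for all $u\in U$ changes the expectation by exactly $\sum_{u\in U}\phi_u(t_u)$. Moreover,
$$\int_0^1\phi_u(t)\,dt=0,\qquad\|\phi_u(t)-\phi_u(t')\|_\infty\le b .$$

**Rounding.** The mean of a bounded measurable map into $\mathbb R^D$ lies in the convex hull of its values. So there is a finite set $A_u$ of allowed values such that $0$ lies in the convex hull of $\phi_u(A_u)$. The system
$$p_{u,t}\ge0,\qquad\sum_{t\in A_u}p_{u,t}=1\quad(u\in U),\qquad\sum_{u\in U}\sum_{t\in A_u}p_{u,t}\,\phi_u(t)=0$$
therefore defines a nonempty polytope.

The system has $|U|+D$ equations, so a vertex $p$ of the polytope has at most $|U|+D$ positive coordinates. Each $u$ accounts for at least one of them. Hence all but at most $D$ nodes $u$ have exactly one positive coordinate, which equals $1$.

For each $u$, choose $t_u$ with $p_{u,t_u}>0$. Then
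$$\Big\|\sum_{u\in U}\phi_u(t_u)\Big\|_\infty=\Big\|\sum_{u\in U}\sum_{t\in A_u}p_{u,t}\big(\phi_u(t_u)-\phi_u(t)\big)\Big\|_\infty\le bD .$$

When all classes are fixed, the total change is at most $b^3D$. Equal values can occur only within one class. Such nodes share no $r$-ball, so ties can be broken arbitrarily without affecting any $Y_v$. This proves (3).

**Counting.** Give every member of $\mathcal F$ a numbering that satisfies (3). All members have the same vector $\mu_r$. Their ordered censuses are pairwise distinct, since no $r$-local model separates two equal ordered censuses. They are therefore distinct integer points in a cube of side $2b^3D$, which gives $|\mathcal F|\le(2b^3D+1)^D$. Since $D\le2^{b^2}$ and $b\ge3$,
$$\log_2|\mathcal F|\le2^{b^2}\big(b^2+3\log_2b+2\big)\le4^{b^2}.\qquad\square$$

### A.5 Proof of Corollary 5.6

Let $A$ be a set of $j\le b_r$ identifiers. For each ordered $r$-type with $j$ nodes, place the elements of $A$ on its nodes in increasing order and record the output of the root. Color $A$ by this list of outputs. There are finitely many possible colors.

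Apply the infinite Ramsey theorem for $j=1,\dots,b_r$ in turn. This gives an infinite set of identifiers in which, for each $j$, all $j$-subsets have the same color. When identifiers are drawn from this set, the output of a node depends only on its ordered $r$-type. Every numbering can be realized by such identifiers. We obtain an $r$-local model that always separates every two members of $\mathcal F$, and Proposition 5.5 applies. □

### A.6 Proof of Proposition 5.7

**The full scope and the upper bound.** Let $r=P+6$. With the full scope, the histogram is independent of the numbering. By Proposition 5.4 it is also linear in $\mathrm{ocen}_r$. Averaging over numberings shows that it depends only on $\mu_r$, and hence only on $\mathrm{cen}_r$. So the gain is $0$. For proper scopes, the upper bound follows from (4) and $b_r\le\Delta^{P+7}$.

**Attaching a word to each $T_u$.** Put $d=P-1$ and let $\omega:\{0,1\}^d\to\{0,1\}$. For each $u$, consider the auxiliary rooted tree that begins with the path $h_u,h'_u,h''_u$ and continues below $h''_u$ as a complete binary tree of depth $d$. Its new nodes are $y_{u,\alpha}$, one for each nonempty binary string $\alpha$ of length at most $d$.

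Add these nodes to the core, joining each to its three nearest ancestors. Let $t_{u,\alpha}$ be the triangle formed by $y_{u,\alpha}$ and its two nearest ancestors, and put $t_{u,\emptyset}=T_u$. For nonempty $\alpha$, give $t_{u,\alpha}$ one of the twelve types $12,\dots,23$. The type encodes three things:

- $|\alpha|\bmod3$;
- the last bit of $\alpha$;
- the bit $\omega(\alpha)$ if $|\alpha|=d$, and $0$ otherwise.

Add apexes as before, and call the result $X(B,f,\omega)$.

Each old core node gains at most $14$ core neighbors, and each new core node has core degree at most $17$. So core degrees remain below $M$. Each node lies in at most seven of the triangles $t_{u,\alpha}$, so the maximum degree remains below $\Delta_0$. No edge is added between old nodes, and no node $a_{e,i}$ gains a neighbor. Hence Appendix A.1 applies unchanged. Appendix A.2 also applies, with the new nodes having home $u$ and being fixed by all shifts.

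**Reading the word.** Each $t_{u,\alpha}$ is a downward three-node path in the auxiliary tree. If two distinct such paths share two nodes, then they share a tree edge. Their strings are then either siblings or a parent and a child. The triangles of siblings are not linked, because their lowest nodes are not adjacent. The triangles of a parent and a child are linked.

The types tell the children of a triangle from its parent, and the two children from each other. By Step 1 of Appendix A.1 and induction from the leaves, the color of $T_u$ at layer $d+1=P$ determines $\omega$.

**The family.** Choose $k\ge b_r$ and take $B$ from (F3). Every $r$-type is described by a first-order formula with $b_r+1$ variables. By Appendix A.2 and (F1), the graphs $X(B,0,\omega)$ and $X(B,\delta_{z_0},\omega)$ therefore have the same $r$-census.

For each function $F$ from the set of words $\omega$ to $\{0,1\}$, form the disjoint union
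$$G_F=\bigsqcup_\omega X\big(B,\ F(\omega)\,\delta_{z_0},\ \omega\big).$$
All the graphs $G_F$ have the same $r$-census. Under any numbering, summing $\mathrm{out}$ over the type-4 triangles that read $\omega$ gives $F(\omega)$. So $P$ layers always separate any two of these graphs. There are $2^{2^{P-1}}$ words, which proves the lower bound. □

### A.7 Proof of Proposition 5.9

**Item 1.** A *move* removes one node $u$ from the numbering and reinserts it elsewhere. It can change only the ordered $r$-types of nodes in $N_r(u)$, and their $r$-balls lie in $N_{2r}(u)$. The resulting change in $\mathrm{ocen}_r$ is therefore determined by the ordered $2r$-type of $u$ and the new rank of $u$ within $N_{2r}(u)$.

Let $\mathcal M$ be the finite set of these change vectors, taken over all orderings of the $2r$-types that occur in $G$ and over all new ranks. Moves are reversible, so $\mathcal M=-\mathcal M$. Every ordering of a ball extends to a numbering of $G$, so $\mathcal M\subseteq\Lambda_r(G)$. Any two numberings are joined by a sequence of moves, so $\mathcal M$ generates $\Lambda_r(G)$.

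Thus $\Lambda_r(G)$ depends only on the occurring $2r$-types. The vector $\mathrm{ocen}_{2r}$ determines both $\mathrm{cen}_{2r}$ and $\mathrm{ocen}_r$, and hence also $\chi_r$. Independence of the numbering holds by the definition of $\Lambda_r$.

**Item 2.** Let $n$ be the common number of nodes, and let $\Lambda=\Lambda_r(G)=\Lambda_r(H)$. Summing over all numberings of $G$ gives
$$n!\,\chi_r(G)=n!\,\mu_r(G)+\Lambda,$$
and the same holds for $H$. Since $\mu_r(G)=\mu_r(H)$, we get $n!\,(\chi_r(G)-\chi_r(H))=0$. The torsion subgroup of a finitely generated abelian group is finite.

**Item 3.** If the classes differ, then the ordered $r$-censuses differ for all numberings. So the model that outputs $\mathrm{ocen}_r$ always separates the graphs.

Suppose that the classes agree. We construct numberings with equal ordered $r$-censuses. Apply (3) at radius $2r$ to both graphs. This gives numberings $<$ and $<'$ whose ordered $2r$-censuses are within $\eta=b_{2r}^3D_{2r}$ of their common mean. The vector
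$$y=\mathrm{ocen}_r(H,<')-\mathrm{ocen}_r(G,<)$$
lies in $\Lambda$ and satisfies $\|y\|_\infty\le2\eta D_{2r}$.

For fixed $\Delta$ and $r$, there are only finitely many possible pairs $(\mathcal M,y)$. Hence there is $q=q(\Delta,r)\ge1$ such that $y$ is always a sum of at most $q$ elements of $\mathcal M$, with repetitions allowed. Each summand is produced by a move at any node of a certain ordered $2r$-type. Set
$$n_0=(b_{2r})!\,\big(\eta+q\,b_{2r}\big).$$

Every ordering of an occurring $2r$-type has mean count at least $n_0/(b_{2r})!$. It therefore occurs at least $q\,b_{2r}$ times in $(G,<)$. We can thus choose greedily one node of the required ordered type for each summand, with the chosen nodes at pairwise distance greater than $2r$.

Moving one chosen node does not change the order on the $2r$-ball of another. Performing the moves in turn therefore adds exactly $y$ to the ordered $r$-census of $G$. The two ordered censuses are now equal, so no $r$-local model always separates the graphs.

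**Item 4.** Let $G=X(B,0)$ and $H=X(B,\delta_{z_0})$. If their 22-censuses differ, there is nothing to prove. Otherwise, they have the same subgroup $\Lambda_{11}$.

By Propositions 5.1 and 5.4, there is a homomorphism $\psi:\mathbb Z^{D_{11}}\to\mathbb Z_7$ that equals $0$ on every ordered census of $G$ and $1$ on every ordered census of $H$. It vanishes on $\Lambda_{11}$, and so $\chi_{11}(G)\ne\chi_{11}(H)$. □

### A.8 Limitations and future work

**Scope of the results.** We analyze the model as specified in the text of [2] and have not inspected its code. The five-layer classifier is independent of the numbering on the graphs $X(B,f)$, and we do not claim this for other inputs. The invariant of Proposition 5.9 applies to all graphs within the degree bound, but it uses the full ordered census rather than update (1). Our pairs are not the CFI pairs of the BREC benchmark used in [2]. We also make no claim that training finds the modular readout.

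**Future work.** It remains open to find the least degree and depth at which the dichotomy holds. It is also open whether the frequency assumption in Proposition 5.9 can be removed, and which torsion groups arise at a given small radius.
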